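# The Price of Common Random Numbers in Gradient Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*Common random numbers* (CRN) couple two runs of a program by giving them the same seed at each sampling statement. The *factorized couplings* used in gradient inference allow more, since the perturbed run may read the state of the unperturbed run. We determine how much this freedom is worth for finite-state loops.

Consider a loop with $T$ sampling statements in its body and at most $m$ states at each program point. Assume that some coupling merges any two runs in one iteration with probability at least $3/4$, and that the output and the Fisher information per statement are bounded by one. A factorized coupling then gives gradient variance at most $4T^2$, for any number of iterations. For every fixed even $T\ge4$, we prove that the worst-case variance of gradient inference with the best CRN scheme is
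$$\exp\big(\Theta((\log m)^{1-2/T})\big).$$
The upper bound comes from a general conversion of pairwise couplings into random maps. The lower bound holds for every factorization and every inference algorithm whose derivative is unbiased conditionally on the unperturbed output, including exact inference. The same exponent governs the coalescence time of the best grand coupling.

## 1 Introduction

Consider a probabilistic program with a real parameter $\theta$ and output $Y(\theta)$. We want an unbiased, low-variance estimator of
$$\frac{d}{d\theta}\Big|_{\theta=0}\mathbb E[Y(\theta)].$$
In *gradient inference*, introduced by Arya, Huot, Schauer, Lew, and Saad [1], a *primal* run at $\theta=0$ is coupled with a *residual* run at $\theta=\varepsilon$. The primal run is then frozen. An inference algorithm estimates the conditional mean of the difference of the outputs, and this estimate is differentiated in $\varepsilon$.

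### 1.1 The Question of Information Flow

The type system of [1] forbids information to flow from the residual run to the primal run, but permits the opposite flow. Many of the couplings in [1] do not need that permission. They have the same law as a CRN scheme, in which each run computes its sample from its own arguments and a shared seed. This suggests a question.

> If gradient inference is restricted to common random numbers, while the reparameterization, the factorization, and the inference algorithm remain free, how much variance does the restriction cost?

There are two reasons to expect a small cost. For one sampling statement, a shared seed achieves the optimal disagreement probability up to a factor of two [2, 3]. Also, a strong inference algorithm might average away the noise of a weak coupling. On the other hand, for a sequence of statements the standard general guarantee comes from running the copies independently until they meet, which can take about $m$ times longer than necessary.

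### 1.2 Our Answer

We study *admissible $(T,m)$-programs*, defined in §3. Such a program iterates a body of $T$ sampling statements on at most $m$ states. One iteration can merge any two runs with probability at least $3/4$. The output lies in $[0,1]$, and each statement has Fisher information at most one. The number of iterations is arbitrary. Table 1 summarizes the results.

| Coupling | Iterations to merge, and gradient variance | Reference |
|---|---|---|
| Factorized, on every program | $O(1)$ and at most $4T^2$, respectively | Thm. 6.3(a) |
| Best CRN, on every program | both at most $\exp(O(T(\log m)^{1-2/T}))$ | Thms. 4.4, 6.3(b) |
| Best CRN, on the worst program | both at least $\exp(\Omega((\log m)^{1-2/T}))$ | Thms. 5.2, 6.3(c) |

*Table 1. Bounds for admissible programs, with $T\ge4$ even and fixed and $m$ large. Variances refer to estimators derived from the coupling (Definition 3.3).*

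For example, there is a loop with four statements, $n$ iterations, and $O(\log^2 n)$ bits of state on which a factorized coupling gives variance $O(1)$, while every estimator derived from CRN has variance $\Omega(n^2)$. No admissible four-statement program has such a gap with $o(\log^2n)$ bits.

### 1.3 Contributions

- **A conversion theorem.** We turn any co-adapted coupling that merges all pairs in $T$ steps with probability $3/4$ into independent random maps. For fixed $T$, these maps coalesce all states in $m^{o(1)}$ steps (§4).
- **A matching construction.** For even $T\ge 4$, we give a loop that attains the exponent of the conversion. The bound persists if the runs exchange a small multiple of $(\log m)^{1-2/T}$ bits per statement (§5).
- **A limit on inference.** A covariance identity shows that inference cannot compensate for slow merging, when the two runs agree at $\varepsilon=0$. This transfers the lower bound to gradient variance (§6).

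## 2 Overview

**Why the exponent is $1-2/T$.** Say that two states are at *radius* $r$ if the best coupling merges them by the end of the iteration with probability $e^{-r}$. Every pair starts at constant radius.

If both runs know a common reference state, the seed can advance that state and each run can couple itself to it. This step is free. Afterwards the seed is forgotten, and the runs no longer know where the reference is.

To recover a reference, we partition the next state space into fixed cells, each with a center. The runs use the seed to try to land in the same cell. If we let the radius grow by a factor of order $R$, they succeed with probability about $m^{-O(1/R)}$. Each run can then read off the center from its own state, so the following step is free again.

Only every second statement is therefore paid for. With $J=T/2$, there are $J-1$ paid steps, and the final radius is about $R^{J-1}$. The negative logarithm of the success probability is about
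$$\frac{\log m}{R}+R^{J-1},$$
whose minimum has order $(\log m)^{1-1/J}$.

**Why it cannot be improved.** Our loop alternates two statements. The first makes the difference between two runs sparse, and then keeps only the syndrome of each state under an error-correcting code. The second samples a word with that syndrome.

A residual run that reads the primal syndrome can decode the sparse difference and preserve it. Runs that share only a seed almost always end up differing by an additional nonzero codeword, which destroys their progress. A key carried in the state stops the scheme from steering the difference toward directions it can predict.

**Why inference does not help.** Each perturbation that survives to the end contributes a term $Y_B-Y_A$. Inference can average over the residual output $Y_B$, but the primal output $Y_A$ is frozen. If $n$ perturbations survive, the fluctuation of $Y_A$ is counted $n$ times.

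## 3 Loops, Couplings, and Estimators

Logarithms are natural unless a base is shown, and $m\ge3$. Subscripts $A$ and $B$ denote the primal and residual runs.

**Loops.** A *$(T,m)$-loop* consists of sets $S_0,\dots,S_T$ of size at most $m$, with $S_T=S_0$, and Markov kernels $P^\theta_j$ from $S_{j-1}$ to $S_j$. Each kernel represents one sampling statement together with deterministic code. Any finite Markov chain gives a loop by grouping $T$ steps.

**Couplings.** A joint law of several runs is *co-adapted* if, given their joint past, the next state of each run is distributed according to its own kernel. Composing nonnegative couplings statement by statement, as in [1], gives a co-adapted coupling. Conversely, a one-step coupling can be factorized by sampling the primal state first and then the residual state from its conditional law.

At $\theta=0$, define
$$s_T(x,y)=\mathbf 1[x=y],\qquad s_{j-1}(x,y)=\max_{\gamma}\sum_{u,v}\gamma(u,v)\,s_j(u,v),$$
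where $\gamma$ ranges over couplings of $P^0_j(x,\cdot)$ and $P^0_j(y,\cdot)$. By backward induction, $s_j(x,y)$ is the largest probability with which co-adapted runs from $x,y\in S_j$ agree at time $T$. Fix maximizers $\gamma_{xy}$ such that $\gamma_{yx}$ is the transpose of $\gamma_{xy}$ and $\gamma_{xx}$ is diagonal. We call them the *optimal coupling*. The loop is *mergeable* if $s_0(x,y)\ge3/4$ for all $x,y$.

**Definition 3.1 (Admissible Program).** An *admissible $(T,m)$-program* runs a mergeable $(T,m)$-loop for $n$ iterations from a fixed state. It then computes $Y\in[0,1]$ by a *readout*, a finite sequence of $\theta$-independent statements on at most $m$ states. Each row $p^\theta=P^\theta_j(x,\cdot)$ is differentiable at $0$ and satisfies $\sum_{y:p^0(y)>0}\dot p(y)^2/p^0(y)\le1$.

**Definition 3.2 (CRN Scheme).** A *CRN scheme* assigns to the $i$th executed statement a function $\Phi_i(\theta,x,\omega_i)$ whose law is that statement's kernel at $(\theta,x)$. The seeds $\omega_i$ are independent. Both runs use the same functions and seeds.

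The functions may depend on the whole program, on $n$, and on $i$, and they see the run's whole state. Inverse-CDF and Gumbel-max sampling are special cases. At fixed $\theta$, a CRN scheme is a grand coupling by independent random maps.

**Definition 3.3 (Derived Estimator).** Given couplings of the runs at $0$ and $\varepsilon$, for small $\varepsilon\ge0$, an estimator $G$ is *derived* from them if
$$\mathbb E[G\mid Y_A]=\frac{d}{d\varepsilon}\Big|_{0^+}\mathbb E[Y_B-Y_A\mid Y_A].$$

A derived estimator is unbiased. Sound inference in the sense of [1, §6] preserves the mean of $Y_B-Y_A$ for each value of the primal seed, and that seed determines $Y_A$. Gradient inference thus produces a derived estimator whenever its difference quotients converge in $L^1$. This holds for any factorization and any sound inference algorithm.

## 4 Converting Couplings into Common Random Numbers

In this section $\theta=0$. For $z\in S_j$, let $\mathbf P_z$ be the law of a trajectory from $z$ up to time $T$. A symmetric distribution $\nu$ on $S_j^2$ has *radius* $r\ge1$ if $\mathbb E_\nu[s_j]\ge e^{-r}$. All proofs are deferred to the appendices.

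**Local Steps.** In a *local step*, a shared seed selects a kernel, and each run then moves independently by that kernel. The average kernel must be the program's kernel. Adding one independent draw per state to the seed turns a local step into a random map. The two versions have the same law until the runs first meet, and the random maps keep the runs together afterwards. It therefore suffices to make runs meet using local steps.

**Guide Systems.** The function $-\log s_j$ need not be a metric, so closeness to a common center does not by itself make two states close. We record *on which trajectories* of the center each state merges with it.

**Definition 4.1 (Guide System).** A *guide system* on $S_j$ assigns to each state $u$ a center $c(u)\in S_j$ and a co-adapted coupling $\Gamma_u$ of runs from $u$ and $c(u)$. Let $f_u(\zeta)$ be the probability under $\Gamma_u$ that the runs end in the same state, given that the center's trajectory is $\zeta$. When $c(u)=c(v)=z$, define
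$$o(u,v)=\mathbb E_{\zeta\sim\mathbf P_z}\big[\min(f_u(\zeta),f_v(\zeta))\big].$$

**Lemma 4.2 (Clustering).** *Let $\nu$ have radius $r$, and let $R\ge1$ be an integer. Some guide system satisfies*
$$\nu\{(u,v):c(u)=c(v),\ o(u,v)\ge e^{-6Rr}\}\ \ge\ m^{-2/R}e^{-10r}.$$

One guide system serves two statements: the one that enters its cells and the one that leaves them.

**Lemma 4.3 (Two Statements).** *Let $\nu$ on $S_j^2$ have radius $r$, where $j+2\le T$, and let $R\ge1$ be an integer. There are two local steps after which the law of a pair drawn from $\nu$ dominates $m^{-4/R}e^{-21r}\nu''$, for some distribution $\nu''$ on $S_{j+2}^2$ of radius $12Rr$.*

**Theorem 4.4 (Conversion).** *Let $T\ge1$, $J=\lceil T/2\rceil$, and*
$$M=\Big\lceil \log(2m^2)\,\exp\big(96J(\log m)^{1-1/J}\big)\Big\rceil.$$
*Every mergeable $(T,m)$-loop has a CRN scheme at $\theta=0$ under which, with probability at least $1/2$, the runs from all initial states agree after $M$ iterations.*

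## 5 A Loop That Attains the Bound

Fix $T=2J\ge4$. Let $k$ be a large power of two, and put $w=\lfloor k^{1-1/J}/2\rfloor$. Write $|x|$ for Hamming weight.

**Code.** Fix a surjective linear map $H:\mathbb F_2^k\to\mathbb F_2^{k/2}$ whose kernel contains no nonzero word of weight at most $k/10$. A random matrix works, since there are at most $2^{0.47k}$ such words. Let $\mathrm{Dec}(u)$ be a word of least weight in $H^{-1}(u)$.

**Keys.** Let $\mathbb K$ be the field with $2^{2k}$ elements, identified with bit strings. A *key* is an element of $\mathbb K^3$, padded with a zero when viewed in $\mathbb K^4$. The primitive $\mathtt{key}(\theta)$ draws independent bits. The first is $1$ with probability $(1+\theta)/2$, and the others are fair. For $y\in\mathbb K^4$ and a key $b$, set
$$h(y,b)=b_1\,(y_0+y_1b_0+y_2b_0^2+y_3b_0^3)+b_2 .$$

**Sparse Maps.** From disjoint bits of an element of $\mathbb K$, read a vector $\tau\in\mathbb F_2^{k/2}$ and indices $i_1,\dots,i_w\in[k]$ and $j_1,\dots,j_w\in[2k]$. There are enough bits because $w\log k=o(k)$. These indices define the linear map
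$$Lx=\sum_{l=1}^w x_{i_l}\,e_{j_l},$$
where $e_j$ is the $j$th unit vector of $\mathbb F_2^k$ for $j\le k$, and $e_j=0$ otherwise.

**Loop Body.** The right column shows the state kept after each statement.

```
body(y):
  open:      a ← key(θ);  x = first k bits of h(y,a)          (a, x)
  repeat J−1 times:
    compress:  b ← key(0);  (L,τ) = h(a,b)
               u = HLx + τ;  a = b                            (a, u)
    lift:      x ← uniform on H⁻¹(u)                          (a, x)
  close:     I ← uniform on [k]^w;  y = (a, I, x at I)        y
```

The last state is encoded injectively in $\mathbb K^4$, so this is a $(T,2^{8k})$-loop. The open statement has Fisher information one, and the others have none.

**A Factorized Coupling.** At $\theta=0$, share all keys and the indices $I$. At each lift, sample $x_A$ in the primal run and set
$$x_B=x_A+\mathrm{Dec}(u_A+u_B).\tag{5.1}$$
Translation carries the uniform law on $H^{-1}(u_A)$ to that on $H^{-1}(u_B)$, so this coupling is sound. It reads the primal syndrome. The next definition measures how much information a coupling passes between the runs.

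**Definition 5.1 (Bandwidth).** An executed statement is coupled with *bandwidth* $\mu$ if there are a seed $\omega$, independent of the past, and at most $2^\mu$ fixed pairs of functions $(\phi^l_A,\phi^l_B)$ such that the next states are $(\phi^l_A(X_A,\omega),\phi^l_B(X_B,\omega))$ for some $l$. Here $X_A,X_B$ are the current states, and the choice of $l$ may depend on anything.

CRN schemes have bandwidth zero. A scheme that exchanges $\mu$ bits, or carries $\mu$ extra bits of memory in total, has bandwidth $\mu$.

**Theorem 5.2 (Slow Merging).** *For fixed even $T\ge4$ and large $k$, the loop is mergeable. Consider any co-adapted coupling, with the primal run at $\theta=0$, whose lift statements have bandwidth $\mu$. Suppose that the runs begin an iteration in distinct states, or leave its open statement with distinct keys. Then the probability that they agree at the end of that iteration or of any of the next $n-1$ is at most*
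$$nT\,2^\mu e^{-w/400}.$$

Since $w=\Theta((\log m)^{1-2/T})$ for $m=2^{8k}$, the exponent in Theorem 4.4 is optimal for even $T\ge4$. This is so even for a scheme designed for a single initial pair.

## 6 From Merging to Gradient Variance

**Fast Merging Suffices.** The upper bounds use the phantom estimator of perturbation analysis [4].

**Proposition 6.1 (Phantom Bound).** *For an admissible program, fix a Markovian co-adapted coupling at $\theta=0$ that keeps equal states equal. Suppose that runs from any two states after step $i$ differ at the end of the loop with probability at most $p_i$. The coupling extends to $\varepsilon>0$ and has a derived estimator with*
$$\|G\|_2\le\sum_{i=1}^{nT}\sqrt{p_i}.$$
*If the coupling is a CRN scheme, so is its extension.*

**Inference Cannot Replace Merging.** The lower bound does not depend on how inference is performed.

**Proposition 6.2 (Covariance Bound).** *For an admissible program, let $G$ be derived from couplings with $Y_B=Y_A$ at $\varepsilon=0$. Put $\bar y=\mathbb E[Y_A]$. Then*
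$$\sqrt{\operatorname{Var}G}\ \ge\ \lim_{\varepsilon\downarrow0}\frac{\mathbb E[(Y_B-Y_A)^2]}{\varepsilon}-\Big|\frac{d}{d\theta}\Big|_{0}\mathbb E[(Y(\theta)-\bar y)^2]\Big|.$$

Combining these statements with §§4–5 gives the main result.

**Theorem 6.3 (Price of Common Random Numbers).** *There are absolute constants $c,C>0$ such that the following hold for every even $T\ge4$.*

*(a) Every admissible $(T,m)$-program has a factorized coupling with a derived estimator of variance at most $4T^2$.*

*(b) Every admissible $(T,m)$-program has a CRN scheme with a derived estimator of variance at most $\exp(CT(\log m)^{1-2/T})$.*

*(c) For all $m\ge m_0(T)$, there is an admissible $(T,m)$-program on which every estimator derived from a CRN scheme has variance at least $\exp(c(\log m)^{1-2/T})$. The same holds for co-adapted couplings of bandwidth at most $c(\log m)^{1-2/T}$ that satisfy $Y_B=Y_A$ at $\varepsilon=0$.*

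## 7 Related Work

**Gradient Estimation.** Factorized couplings and the reduction to inference are due to Arya et al. [1]. Proposition 6.1 is a routine bound for a phantom estimator [4]. Glasserman and Yao [5] and Sixta and Rosenthal [6] give conditions, such as monotonicity, under which CRN is beneficial or optimal. We ask how far the best CRN scheme can be from optimal without such conditions.

**Correlated Sampling.** For one draw, shared randomness loses at most a factor of two in disagreement probability [2, 3], and this is tight [7]. For a metric cost on $m$ points, the loss is $O(\log m)$; see Li and Anantharam [8] and the references there. Iterating that bound multiplies the failure probability by a power of $\log m$, which gives nothing when the failure probability is constant. Our Lemma B.1 adapts the Fourier analysis of quotients of the cube by codes, which Khot and Naor [9] used for embedding lower bounds. The second-moment argument for keys is that of the leftover hash lemma [10].

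**Grand Couplings.** Independent random maps underlie coupling from the past [11]. Grimmett and Holmes [12] study the possible numbers of coalescence classes. Fill and Machida [13] show that pairwise monotone couplings need not extend to a monotone grand coupling. Kumar and Ramesh [14] separate Markovian coupling time from mixing time. Our comparison is between co-adapted couplings and random maps, and we know of no published counterpart to Theorem 4.4 or to its sharp exponent.

**Random Partitions and Entropy.** The tradeoff between radius $R$ and probability $m^{-O(1/R)}$ is familiar from the Ramsey partitions of Mendel and Naor [15] for metric spaces. Lemma 4.2 obtains it without a metric, using entropy increments of a stationary walk in the manner of [16]. The recursion for $s_j$ and the gluing of co-adapted couplings are standard in causal transport [17].

## 8 Limitations

**Odd Lengths and Constants.** For odd $T\ge5$, padding with an identity statement places the exponent between $1-2/(T-1)$ and $1-2/(T+1)$. For $T=3$ we only show that it is at most $1/2$. For even $T$, the constants multiplying $(\log m)^{1-2/T}$ in our two bounds differ by a factor of order $T$.

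**Statement Boundaries.** The results concern a fixed division of the program into statements. Treating the whole body as one statement reduces $M$ to $O(\log m)$, but requires the transition probabilities of the whole body.

**Other Estimators.** Theorem 6.3(c) does not cover signed couplings, couplings whose runs differ at $\varepsilon=0$, or added control variates that violate Definition 3.3. In particular, it does not cover the score estimator.

**Computation.** The conversion uses full knowledge of the kernels, and we do not claim that it is efficient. The loop of §5 is synthetic, and our constants are not optimized.

## 9 Conclusion

For admissible programs of fixed even length $T\ge4$, restricting gradient inference to common random numbers raises the worst-case variance from a constant to $\exp(\Theta((\log m)^{1-2/T}))$. This is superpolynomial in the number of state bits and subpolynomial in the number of states. Better inference cannot recover the loss, so the flow from primal to residual values that [1] permits adds real power to the framework.

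## A Deferred Material for §4: Proof of the Conversion

We use two standard constructions.

**Shared Clocks** (see [8]). Let $(E_z)$ be independent unit exponentials. For a probability vector $p$, the index minimizing $E_z/p_z$ has law $p$. If $p_z,q_z>0$, the indices chosen for $p$ and $q$ both equal $z$ with probability
$$\Big(\sum_y\max\Big(\frac{p_y}{p_z},\frac{q_y}{q_z}\Big)\Big)^{-1}\ge\frac{p_zq_z}{p_z+q_z}\ge\frac12\min(p_z,q_z).\tag{A.1}$$

**Gluing.** Let $\Gamma,\Gamma'$ be co-adapted couplings from $(u,z)$ and $(v,z)$. Then the law $\Gamma(\xi,\zeta)\Gamma'(\xi',\zeta)/\mathbf P_z(\zeta)$ is co-adapted. Indeed, it is a product over time of factors
$$\frac{\gamma(\xi_t,\zeta_t)\,\gamma'(\xi'_t,\zeta_t)}{P_t(\zeta_{t-1},\zeta_t)},$$
where $\gamma,\gamma'$ are the one-step couplings given the past, and each factor couples the three kernels. The same argument applies to a chain of couplings of any length.

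A guide system on $S_j$ defines a *guided step*. The seed draws a successor for every center. A run at $u$ then takes the first step of $\Gamma_u$, conditioned on the successor of $c(u)$. This is a local step. If $c(u)=c(v)=z$, it is the first step of the gluing of $\Gamma_u$ and $\Gamma_v$. The new states therefore satisfy
$$\mathbb E[s_{j+1}(u',v')]\ \ge\ \langle f_u,f_v\rangle:=\mathbb E_{\mathbf P_z}[f_uf_v].\tag{A.2}$$

### Proof of Lemma 4.2

**A walk on trajectories.** Let $Q$ be the law of two trajectories that start from $\nu$ and follow the optimal coupling. Let $\Pi$ be $Q$ conditioned on equal endpoints. Both laws are symmetric, and $\Pi\le e^rQ$.

Let $W$ and $\widehat Q$ be the laws of stationary Markov chains $\xi_0,\xi_1,\dots$ whose consecutive pairs have laws $\Pi$ and $Q$, respectively. Write $z_i$ for the starting state of $\xi_i$. Under $W$, all the trajectories have the same endpoint. Under $\widehat Q$, they are co-adapted by gluing, and they remain so after conditioning on any of their starting states. On $(\xi_0,\dots,\xi_N)$, with $\Pi_1,Q_1$ denoting marginals,
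$$\mathrm{KL}(W\|\widehat Q)=N\,\mathrm{KL}(\Pi\|Q)-(N-1)\,\mathrm{KL}(\Pi_1\|Q_1)\le Nr.\tag{A.3}$$

**Choosing the length.** Entropies $\mathsf H$ and mutual informations $\mathsf I$ are taken under $W$. The numbers $g(N)=\mathsf H(z_N\mid z_0)$ lie in $[0,\log m]$. Choose $1\le N\le R$ with $g(N)-g(N-1)\le(\log m)/R$.

Under $Q$, the law of $\xi_1$ given $(z_0,z_1)$ is $\mathbf P_{z_1}$. The Markov property and the chain rule give
$$\mathsf I(z_0;z_N\mid z_1)\le\mathsf I(z_0;\xi_1\mid z_1)\le\mathbb E_\Pi\log\frac{\Pi(\xi_1\mid z_0,z_1)}{\mathbf P_{z_1}(\xi_1)}\le r.\tag{A.4}$$
By stationarity,
$$\mathsf I(z_1;z_N\mid z_0)=g(N)-g(N-1)+\mathsf I(z_0;z_N\mid z_1)\le\frac{\log m}{R}+r.\tag{A.5}$$

**Merging with the center.** For $i\in\{0,1\}$, let $\Gamma^i_{u,z}$ be the $\widehat Q$-law of $(\xi_i,\xi_N)$ given $z_i=u$ and $z_N=z$. This is a co-adapted coupling. Let $f^i_{u,z}(\zeta)$ be its probability of equal endpoints given $\xi_N=\zeta$, and put $\sigma(u,v,z)=\langle f^0_{u,z},f^1_{v,z}\rangle\le1$.

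Jensen's inequality, applied to the law $W(\xi_N\mid z_0,z_1,z_N)$, gives
$$\mathbb E_W[-\log\sigma(z_0,z_1,z_N)]\le\mathbb E_W\log\frac{W(\xi_N\mid z_0,z_1,z_N)}{\mathbf P_{z_N}(\xi_N)}+\sum_{i=0}^1\mathbb E_W[-\log f^i_{z_i,z_N}(\xi_N)].$$
Each of the three terms is a conditional relative entropy of $W$ with respect to $\widehat Q$. For the last two, the variable is the indicator of equal endpoints, which is always one under $W$. By (A.3), the sum is at most $3Rr$. By Markov's inequality, the event $\mathcal E=\{\sigma(z_0,z_1,z_N)\ge e^{-6Rr}\}$ has $W(\mathcal E)\ge1/2$.

**Assigning centers.** Put $p^i_u(z)=W(z_N=z\mid z_i=u)$. Give each state $u$ an independent fair bit $i(u)$. Choose $c(u)$ from $p^{i(u)}_u$ using shared clocks, and set $\Gamma_u=\Gamma^{i(u)}_{u,c(u)}$. States of zero $W$-probability are assigned arbitrarily.

For $u\ne v$, (A.1) shows that $i(u)=0$, $i(v)=1$, and $c(u)=c(v)=z$ hold together with probability at least $\frac18\min(p^0_u(z),p^1_v(z))$. On this event, $o(u,v)\ge\sigma(u,v,z)$. For $u=v$, the event $\{i(u)=0,\ c(u)=z\}$ has both properties as well.

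The expected $\Pi$-probability of the set in the lemma is therefore at least $\frac18\mathbb E_W[\mathbf 1_{\mathcal E}e^{-\Lambda}]$, where
$$\Lambda=\sum_{i=0}^1\log^+\frac{W(z_N\mid z_0,z_1)}{p^i_{z_i}(z_N)}.$$
The negative part of each logarithm has mean at most $1/e$, because $\log^+t\le t/e$. So (A.4) and (A.5) give $\mathbb E_W\Lambda\le(\log m)/R+2r+1$. By Jensen's inequality on $\mathcal E$,
$$\mathbb E_W[\mathbf 1_{\mathcal E}e^{-\Lambda}]\ge\tfrac12e^{-2\mathbb E_W\Lambda}.$$
On starting pairs, $\nu\ge e^{-r}\Pi$. Some choice of bits and clocks thus achieves $\nu$-probability at least $\frac1{16}m^{-2/R}e^{-5r-2}\ge m^{-2/R}e^{-10r}$. ∎

### Proof of Lemma 4.3

The distribution $\nu'=\sum_{x,y}\nu(x,y)\gamma_{xy}$ on $S_{j+1}^2$ has radius $r$. Apply Lemma 4.2 to it. Let $\mathcal G$ be the resulting symmetric set of pairs, and let $C_z=c^{-1}(z)$.

In the first local step, a run at $x$ uses shared clocks to choose a cell with probabilities $P_{j+1}(x,C_z)$. It then samples from $P_{j+1}(x,\cdot)$ conditioned on that cell.

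Fix $(x,y)$, and write $p_z,q_z$ for their cell probabilities. Let $g_z$ be the mass of $\gamma_{xy}$ on $\mathcal G\cap C_z^2$. Let $\alpha_z,\beta_z$ be the marginals of $\gamma_{xy}$ conditioned on that set. We omit cells with $g_z=0$. By (A.1), the pair moves to $(u,v)\in C_z^2$ with probability at least
$$\frac{P_{j+1}(x,u)\,P_{j+1}(y,v)}{p_z+q_z}\ \ge\ \frac{g_z^2}{p_z+q_z}\,\alpha_z(u)\beta_z(v).$$
Sum the right side over $z$ and average it over $\nu$. This gives a symmetric measure $\lambda$ dominated by the law of the new pair. By the Cauchy–Schwarz and Jensen inequalities, its mass is at least
$$\tfrac12\,\mathbb E_\nu\Big[\Big(\sum_zg_z\Big)^2\Big]\ge\tfrac12\,\nu'(\mathcal G)^2\ge m^{-4/R}e^{-21r}.$$

Let $\bar f(\zeta)$ be the mean of $\min(f_u(\zeta),f_v(\zeta))$ under $\gamma_{xy}$ conditioned on $\mathcal G\cap C_z^2$. Both $\mathbb E_{\alpha_z}f_u$ and $\mathbb E_{\beta_z}f_v$ dominate $\bar f$. Hence
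$$\mathbb E_{\alpha_z\otimes\beta_z}\langle f_u,f_v\rangle\ge\mathbb E_{\mathbf P_z}[\bar f^2]\ge(\mathbb E_{\mathbf P_z}\bar f)^2\ge e^{-12Rr}.$$
Take the guided step as the second local step, and let $\nu''$ be the image of the normalization of $\lambda$. By (A.2), $\nu''$ has radius $12Rr$. ∎

### Proof of Theorem 4.4

Append an identity statement if necessary, so that $T=2J$. Put $q=(\log m)^{1/J}$. We first show that, for any symmetric $\nu$ on $S_0^2$, some $T$ local steps make the pair meet with probability at least $\exp(-96Jq^{J-1})$.

Suppose that $q<12$, and run the two copies independently. Their final laws overlap in mass at least $3/4$. By Cauchy–Schwarz, they agree with probability at least $(3/4)^2/m$. This suffices, since $96Jq^{J-1}>8\log m$.

Otherwise set $R=\lfloor q/12\rfloor\ge q/24$. For the first statement, take a guided step with a single center and the optimal couplings. Each $f_u$ has mean at least $3/4$, so $\langle f_u,f_v\rangle\ge1/2$. By (A.2), the resulting pair has radius $1$.

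Next apply Lemma 4.3 a total of $J-1$ times. This reaches time $T-1$ with radius $(12R)^{J-1}$. For the last statement use shared clocks, which by (A.1) merge $(x,y)$ with probability at least $s_{T-1}(x,y)/2$. The negative logarithm of the overall success probability is at most
$$\frac{4(J-1)\log m}{R}+21\sum_{i=0}^{J-2}(12R)^i+(12R)^{J-1}+\log2\ \le\ 96(J-1)q^{J-1}+4q^{J-1}.$$
This proves the claim.

Now start from a uniform pair in $S_0^2$, and construct the random maps one iteration at a time. Each time, apply the claim to the current law of the pair conditioned on not having merged. That law is symmetric and does not depend on the realized seeds, so the maps are independent. After $M$ iterations, the expected number of unmerged initial pairs is at most $m^2\exp(-Me^{-96Jq^{J-1}})\le1/2$. ∎

## B Deferred Material for §5: Proof of Slow Merging

Let $V\le2^{0.29k}$ be the number of words of weight at most $k/20$.

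We use the following property of $h$. For a uniform key $b$, the value $h(y,b)$ is uniform given $b_0$. If $y\ne y'$, then given $b_0$ the pair $(h(y,b),h(y',b))$ is uniform on $\mathbb K^2$, except for at most three values of $b_0$. These are the roots of a nonzero polynomial of degree at most three.

**Lemma B.1 (Local Lifts Fail).** *Let $\phi_A,\phi_B$ be right inverses of $H$, not necessarily linear, and let $|\delta|>k/20$. Let $u$ and the indices defining $L$ be independent and uniform. Then*
$$\Pr\big[\,|\phi_A(u)+\phi_B(u+HL\delta)|\le k/20\,\big]\le V2^{-k/2}+e^{-w/400}.$$

*Proof.* The word $\phi_A(u)+\phi_B(u+HL\delta)$ has the same syndrome as $L\delta$, and $|L\delta|\le w\le k/20$. By the choice of $H$, the event forces these two words to be equal. In particular, $\phi_A(u)+L\delta$ lies in the image of $\phi_B$.

Let $f,g$ be the indicators of the images of $\phi_A,\phi_B$, and put $\hat f(S)=2^{-k}\sum_xf(x)(-1)^{S\cdot x}$. The probability is at most
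$$2^{k/2}\sum_{S\in\mathbb F_2^k}\hat f(S)\hat g(S)\lambda_S,\qquad\lambda_S=\mathbb E[(-1)^{S\cdot L\delta}]=\Big(1-\frac{|S||\delta|}{k^2}\Big)^w.$$
Both images have density $2^{-k/2}$. Thus $|\hat f|,|\hat g|\le2^{-k/2}$, and Parseval's identity gives $\sum_S|\hat f(S)\hat g(S)|\le2^{-k/2}$. The terms with $|S|\le k/20$ contribute at most $V2^{-k/2}$. For all other terms, $0\le\lambda_S\le e^{-w/400}$. ∎

### Proof of Theorem 5.2

**The loop is mergeable.** Use the coupling of §5. After the open statement, the keys agree and $\delta=x_A+x_B$ has weight at most $k$. Since $|L\delta|\le k/20$, we have $\mathrm{Dec}(HL\delta)=L\delta$. By (5.1), each compress–lift pair therefore replaces $\delta$ by $L\delta$, whose conditional mean weight is at most $(w/k)|\delta|$. The close statement fails to merge the runs with probability at most $(w/k)|\delta|$. The total failure probability is at most $k(w/k)^J\le2^{-J}\le1/4$.

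**Separated pairs.** Now take any coupling as in the theorem, and put $\eta=2^\mu e^{-w/400}$. Call states $(a_A,x_A)$ and $(a_B,x_B)$ *separated* if $a_A\ne a_B$ or $|x_A+x_B|>k/20$. Between iterations, call two states separated if they are distinct. We bound the probability of losing separation in each part of the body.

Whenever keys are drawn, the primal key $b$ is uniform and independent of the past. Separation can be lost only if the residual key also equals $b$. For an upper bound, we may thus evaluate both runs at this same uniform $b$.

**Open.** By the property of $h$, distinct states lose separation with probability at most $3/|\mathbb K|+V2^{-k}$. This is at most $\eta$ for large $k$.

**Close.** Distinct keys give distinct states. If the keys agree and $|x_A+x_B|>k/20$, the laws of the next states overlap in mass at most $(19/20)^w\le\eta$.

**Compress and lift, from distinct keys.** Outside an event of probability at most $3/|\mathbb K|$, the two hash values are independent and uniform. Then $u_A+u_B$ is uniform. Separation can be lost only if it is the syndrome of a word of weight at most $k/20$. The probability is at most $3/|\mathbb K|+V2^{-k/2}$.

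**Compress and lift, from equal keys.** Let $\nu(a,x,x')$ be the probability of entering with states $(a,x)$ and $(a,x')$, restricted to $|x+x'|>k/20$. The primal key is uniform, so the marginal mass satisfies $\nu(a)\le|\mathbb K|^{-3}$.

For $e\in\mathbb K$ encoding $(L,\tau)$, let $N_a(e)$ be the image of $\nu(a,\cdot,\cdot)$ under
$$(x,x')\mapsto(HLx+\tau,\ HLx'+\tau).$$
Put
$$M_b=\sum_aN_a(h(a,b)),\qquad\overline M=\sum_a\mathbb E_e[N_a(e)],$$
with $e$ uniform. So $M_b$ is the measure of syndrome pairs given the new key, and $\overline M$ is its mean.

Expand $\mathbb E_b\|M_b-\overline M\|_2^2$ as a sum over pairs of old keys. The term for $(a,a)$ is at most $\nu(a)^2$. For $a\ne a'$, only the exceptional values of $b_0$ contribute, and Cauchy–Schwarz bounds the term by $3\nu(a)\nu(a')/|\mathbb K|$. The sum is at most $4/|\mathbb K|$. There are $2^k$ syndrome pairs, so
$$\mathbb E_b\|M_b-\overline M\|_1\le2^{1-k/2}.\tag{B.1}$$

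For fixed $b$ and $\omega$, regard the functions in Definition 5.1 as maps from syndromes to words. We may assume they are right inverses of $H$, since values violating this are never selected and can be changed. Let $\Psi(b,u,v)\in[0,1]$ be the probability over $\omega$ that
$$|\phi^l_A(b,u,\omega)+\phi^l_B(b,v,\omega)|\le k/20\quad\text{for some }l.$$
The seed is independent of the past. The probability of losing separation in this case is therefore at most $\mathbb E_b\sum_{u,v}M_b(u,v)\Psi(b,u,v)$.

By (B.1), replacing $M_b$ with $\overline M$ changes this quantity by at most $2^{1-k/2}$. Under $\overline M$, for each $(x,x')$ the syndrome $u$ is uniform and independent of $L$, and $v=u+HL(x+x')$. Apply Lemma B.1 for each fixed $b$, $\omega$, and $l$. The result is the bound
$$2^{1-k/2}+2^\mu\big(V2^{-k/2}+e^{-w/400}\big).$$

**Total.** Since $w=o(k)$, the two cases for a compress–lift pair sum to at most $2\eta$ for large $k$. One iteration contributes at most $\eta+2(J-1)\eta+\eta=T\eta$. A union bound over the iterations completes the proof. ∎

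## C Deferred Material for §6: Proofs of the Variance Bounds

### Proof of Proposition 6.1

At each step, let the given coupling propose the next residual state $y$. Let $p^\theta$ be the kernel row at the current residual state. Keep $y$ with probability $\min(1,p^\varepsilon(y)/p^0(y))$. Otherwise redraw it with probabilities proportional to $(p^\varepsilon-p^0)_+$.

The result has law $p^\varepsilon$. The correction uses only the run's own parameter and state, its proposal, and fresh randomness. It therefore preserves the CRN property.

As $\varepsilon\downarrow0$, a correction at step $i$ has probability $\varepsilon W_i+o(\varepsilon)$, where $W_i=\dot p(y)_-/p^0(y)$. The Fisher bound gives $\mathbb E[W_i^2]\le1$. All spaces are finite, so two or more corrections occur with probability $O(\varepsilon^2)$. Before the first correction, the runs agree.

Let $Y^{(i)}$ be the output of a residual run that is redrawn at step $i$ proportionally to $\dot p_+$ and follows the given coupling afterwards. Terms with $W_i=0$ are omitted. Then
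$$G=\sum_iW_i\,(Y^{(i)}-Y_A)$$
has the required conditional mean given the primal trace, and hence given $Y_A$. Its $i$th term has second moment at most $p_i$. Minkowski's inequality gives the claim. ∎

### Proof of Proposition 6.2

Take expectations in the identity
$$2(Y_B-Y_A)(Y_A-\bar y)=(Y_B-\bar y)^2-(Y_A-\bar y)^2-(Y_B-Y_A)^2.$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $Y_A$ takes finitely many values, Definition 3.3 shows that the left side tends to $2\operatorname{Cov}(G,Y_A)$. The limit in the proposition therefore exists. Finally, $\operatorname{Var}Y_A\le1/4$ implies $2|\operatorname{Cov}(G,Y_A)|\le\sqrt{\operatorname{Var}G}$. ∎

### A readout that preserves disagreement

A scheme might match the outputs without merging the states. The next lemma prevents this.

**Lemma C.1.** *For each $K$ there is a readout from $\{0,1\}^K$ to $[0,1]$ such that co-adapted runs from distinct states satisfy $\mathbb E[(Y_B-Y_A)^2]\ge2^{-21}$. For $K>64$, it uses at most $2^K$ states at each point.*

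*Proof.* While $K>64$, view the state as the coefficients of a polynomial of degree less than $K$ over the field with $2^{\lceil2\log_2K\rceil}$ elements. Draw a uniform point, and keep only that point and the polynomial's value there. The new state has at most $4\log_2K+2\le K/2$ bits.

From distinct states, the next-state laws overlap in mass at most $1/K$. The probability of merging during all these steps is thus at most $1/32$.

Once $K\le64$, draw $i\in[K]$ uniformly and return $(2i+x_i-1)/128$, where $x$ is the state. From distinct states, the outputs differ with probability at least $1/64$, and then by at least $1/128$. ∎

### Proof of Theorem 6.3

**(a)** Use the optimal coupling. A step followed by $j$ complete iterations has $p_i\le4^{-j}$. Proposition 6.1 gives $\|G\|_2\le2T$.

**(b)** Repeat the scheme of Theorem 4.4 in blocks of $M$ iterations, aligned with the end of the loop. A step followed by $j$ complete blocks has $p_i\le2^{-j}$. Hence $\|G\|_2\le4TM$. Since $1-2/T\ge1/2$, the bound $16T^2M^2$ has the stated form.

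**(c)** Let $k$ be the largest power of two with $2^{8k}\le m$. Run the loop of §5 for
$$n=\lfloor e^{w/800}/(2T)\rfloor$$
iterations, and append the readout of Lemma C.1. This program is admissible. Consider any co-adapted couplings with $Y_B=Y_A$ at $\varepsilon=0$ and with bandwidth satisfying $2^\mu\le e^{w/800}$.

At the open statement of iteration $t$, the two key distributions have total variation distance $\varepsilon/2$. Given the past, the keys therefore differ with probability at least $\varepsilon/2$. Using independent auxiliary randomness, select a subevent $E_t$ of this disagreement whose conditional probability is exactly $\varepsilon/2$. Then $\Pr(E_t\cap E_{t'})=\varepsilon^2/4$ for $t\ne t'$.

Conditioning on $E_t$ preserves co-adaptedness and bandwidth at later steps. By Theorem 5.2, given $E_t$, the states differ at the end of the loop with probability at least $1/2$. Bonferroni's inequality shows that they differ with probability at least $n\varepsilon/4-n^2\varepsilon^2/8$. By Lemma C.1,
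$$\liminf_{\varepsilon\downarrow0}\frac{\mathbb E[(Y_B-Y_A)^2]}{\varepsilon}\ge2^{-23}n.$$

Part (a), applied to the output $(Y-\bar y)^2\in[0,1]$, bounds the derivative in Proposition 6.2 by $2T$. Every derived estimator thus satisfies
$$\sqrt{\operatorname{Var}G}\ge2^{-23}n-2T.$$
For large $m$, this gives $\operatorname{Var}G=\Omega(n^2)$ and $\operatorname{Var}G\ge e^{w/800}$. Finally, $k\ge(\log_2m)/16$, so $w\ge(\log m)^{1-2/T}/64$. ∎
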